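# The Memory Cost of Self-Certified Continual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A self-certified continual learner returns a predictor together with a bound on its risk on every task seen so far. Sample compression gives such bounds, but they are evaluated on old training data. We determine how much memory is needed when those data are gone. Fix a class of finite VC dimension and a factor $C$, and allow arbitrary label noise. Over $T$ tasks, the memory needed to certify the worst-task risk within factor $C$ of the best hypothesis is either $T^{o(1)}$ or, up to logarithms, $T^{1/K}$ for an integer $K$. A replay buffer attains this exponent, and no learner of any kind improves it. An exponent below one is available for some $C$ exactly when the star number is finite. In the worst case over such classes, memory $T^{1/k}$ buys exactly the factor $k$ with binary labels, and exactly $2^{k-1}$ with four or more labels. These two laws also hold for learners that give no certificate. The main tool is a general gap theorem for one-pass summaries.

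## 1 INTRODUCTION

A continual learner meets tasks one at a time and cannot keep all of their data. A new task may ruin its performance on an old one, and the learner may not notice, because the evidence has been discarded.

Comeau et al. (2025) address this through self-certification. Their algorithm CoP2L, built on Pick-to-Learn (Paccagnan et al., 2023), returns a predictor with a sample compression bound for each task. That bound contains the loss of the *final* predictor on the training examples outside the compression set. Few of those examples remain in the replay buffer. Training therefore respects the memory budget, but the certificate does not.

We ask what can be certified from memory alone. A test set for each task costs memory linear in the number of tasks. Subsampling the tasks controls the average risk, but can miss a task that has been entirely forgotten. We want a bound that covers every task, is valid without assumptions on the data, and is within a factor $C$ of the best achievable risk. Our contributions are the following.

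(1) We determine the optimal memory exponent for every class and every factor. It is $0$ or the reciprocal of an integer, and replay attains it (Theorem 3.3).

(2) We identify the classes that admit an exponent below one (Theorem 4.1) and find the exact worst-case tradeoff among them (Theorems 4.2–4.4 and Table 1). The factor grows linearly for binary labels and exponentially for four or more.

(3) We prove that the restriction to exponents $1/K$ holds for every monotone notion of summarizing a stream (Theorem 3.2).

| Memory, up to logarithms | $T$ | $T^{1/2}$ | $T^{1/3}$ | $T^{1/4}$ | $T^{1/k}$ |
|---|---|---|---|---|---|
| Two labels | 1 | 2 | 3 | 4 | $k$ |
| Four or more labels | 1 | 2 | 4 | 8 | $2^{k-1}$ |

*Table 1: The best factor achievable for all classes of finite star number. Any smaller factor requires, for some such class, the memory of the previous column.*

### 1.1 Related Work

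**Memory in continual learning.** Chen et al. (2022) construct classes that need memory linear in the number of realizable tasks, even for improper learners. Knoblauch et al. (2020), as corrected by Knoblauch and Diethe (2026), bound the memory needed to keep a parameter feasible for all tasks. These works do not give the optimal memory of a general class or its dependence on the approximation factor.

**Star number and sample compression.** Sample compression goes back to Littlestone and Warmuth (1986). The star number bounds the number of examples needed to describe a version space (Hanneke and Yang, 2015), a fact used for unlearning by Cherapanamjeri et al. (2025). Sharma and Velusamy (2026) show that the analogous parameter, non-redundancy, characterizes one-pass satisfiability of constraints. Theorem 4.1 adapts these ideas. In those settings implication between constraints is transitive, so an implied constraint can be dropped for good. Approximate implication between noisy tasks is not transitive, which is the source of the intermediate exponents.

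**Streaming summaries.** Merge-and-reduce (Bentley and Saxe, 1980) trades memory $T^{1/k}$ for a factor exponential in $k$, as in the clustering algorithm of Guha et al. (2003). The first half of Theorem 4.2 follows that pattern. We also use leave-one-out sampling in the style of Clarkson (1995), the information method of Bar-Yossef et al. (2004), and a graph decomposition of Atminas (2017). To our knowledge, the gap theorem and the tradeoffs of Table 1 are new.

## 2 BACKGROUND

**Continual learning.** Let $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ be nonempty and let $\mathcal Z=\mathcal X\times\mathcal Y$. A task is a distribution $D$ on $\mathcal Z$, and $L_D(f)=\Pr_{(x,y)\sim D}[f(x)\ne y]$. Tasks $D_1,\dots,D_t$, with $t\le T$, are fixed in advance and are otherwise arbitrary. Put
$$\mathrm{opt}=\inf_{h\in\mathcal H}\max_{i\le t}L_{D_i}(h).$$

During a task, the learner may draw any number of examples from it and use unlimited workspace. Between tasks it keeps $M$ *words*. A word is an example drawn earlier or an integer in $\{0,\dots,T\}$. The task counter and a random string are kept for free. The words, the counter and the string form the *state*. This model covers replay, as well as regularization and architectural methods run at finite precision.

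**Self-certification.** From its state, the learner outputs a function $f:\mathcal X\to\mathcal Y$, not necessarily in $\mathcal H$, and a number $U$. For $C\ge1$, it is a *$(C,\varepsilon)$-learner* if for every sequence of $t\le T$ tasks, with probability at least $2/3$,
$$\max_{i\le t}L_{D_i}(f)\ \le\ U\ \le\ C\cdot\mathrm{opt}+\varepsilon .$$
Separate certificates for the tasks give such a $U$ by taking their maximum, so our lower bounds apply to them too.

**Star number.** A *star* of size $p$ consists of examples $e_1,\dots,e_p$ and hypotheses $h_1,\dots,h_p\in\mathcal H$ such that $h_i$ errs on $e_j$ exactly when $i=j$. The *star number* $s$ is the supremum of the sizes of stars. For binary classes it is within one of the parameter of Hanneke and Yang (2015).

**Uniform convergence.** We assume throughout that the error sets $\{(x,y):h(x)\ne y\}$ have finite VC dimension $d$, with the usual measurability conditions. Note that $d\le s$. We use the following standard fact (Talagrand, 1994). With probability $1-\delta$, a sample of size $O((d+\log(1/\delta))/\gamma^2)$ estimates all the risks $L_D(h)$, $h\in\mathcal H$, within $\gamma$.

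## 3 SAMPLE COMPRESSION WITH BOUNDED MEMORY

An *item* is an $n$-tuple of examples, identified with the uniform distribution on its entries. A finite set $R$ of items *entails* an item $z$, written $R\vdash z$, if
$$L_z(h)\le C\max_{z'\in R}L_{z'}(h)\quad\text{for all }h\in\mathcal H. \tag{1}$$
An empty maximum is $0$. A buffer that entails every past item can certify any hypothesis. The difficulty is that the items used to justify one eviction are later evicted themselves. The next definition records how many rounds of this can be tolerated.

**Eviction rules.** Fix integers $c$ and $m_1,\dots,m_k\ge2$. A *note* is a sequence of at most $c$ symbols, each an item or a bit. It is a small compression set with a message. A *level-$g$ context* is a list of at most $m_{g+1}+\dots+m_k$ notes, so the only level-$k$ context is empty.

**Definition 3.1.** An *eviction rule of depth $k$* consists of such integers and of relations $B\rhd_g^\Gamma z$, for $0\le g\le k$, between notes $B$, level-$g$ contexts $\Gamma$ and items $z$. The following must hold.

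- **(R1)** $z\rhd_0^\Gamma z$.
- **(R2)** If $\Gamma$ is a level-$g$ context and $B\rhd_{g-1}^\Gamma z$, then $B\rhd_g^\Gamma z$.
- **(R3)** Let $\Gamma$ be a level-$g$ context, $g\ge1$. Suppose that $B_j\rhd_{g-1}^{(\Gamma,B_1,\dots,B_{j-1})}z_j$ for $j=1,\dots,m_g$. Then $B\rhd_g^\Gamma z_j$ for some $j$ and some note $B$ whose items all come from the $B_i$ with $i\ne j$.
- **(R4)** If $B\rhd_k^{\emptyset}z$, then the items of $B$ entail $z$.

Read $B\rhd_g^\Gamma z$ as "$B$ stands in for $z$ after $g$ rounds of forgetting". By (R3), one of any $m_g$ successive notes can be evicted. The context expresses that a note is written with knowledge of earlier notes, but not of later ones. A rule of depth $0$ always exists. A rule of depth $1$ exists exactly when, for some $m$, one of any $m$ items is entailed by the others.

**A gap theorem.** The next result does not depend on (1). It applies, for instance, to real-valued losses and to restricted families of tasks. A one-pass algorithm has the same kind of state as a learner, with entries of items in the role of examples.

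**Theorem 3.2.** *Let the items be any set of $n$-tuples. Let $\vdash$ be any relation that holds when $z\in R$ and is preserved when $R$ grows.*

*(a) Suppose there is a rule of depth $k$. Then a one-pass algorithm with $T^{1/(k+1)}(\log(T/\delta))^{O(1)}$ words maintains a set $R$ of items read so far such that, with probability $1-\delta$, at all times $R$ entails every item read.*

*(b) Suppose there is no rule of depth $k\ge1$. Then there is $c_1>0$ such that the following holds for all large $T$ and every one-pass algorithm with at most $c_1T^{1/k}/\log T$ words. There are $R\nvdash z$ and two random streams of length at most $T$, one using only items of $R$ and one always containing $z$, after which the states are at total variation distance less than $1/3$.*

The proofs are in Appendices B and C. The idea of (b) is that any algorithm with little memory defines relations satisfying (R1)–(R3), because it must nearly ignore one of many successive blocks. Part (a) turns a rule of fixed size into an algorithm for all horizons. Together they show that beating $T^{1/k}/\log T$ by a large enough constant already implies memory about $T^{1/(k+1)}$.

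**The optimal learner.** Let $K(\mathcal H,C)$ be the least $k\ge1$ such that, for some $n$, the relation (1) has no rule of depth $k$. Put $K(\mathcal H,C)=\infty$ if there is no such $k$.

> **Algorithm 1: Certified replay.** Put $\gamma=\varepsilon/(C+1)$ and $n=O((d+1)/\gamma^2)$. For each task $t$:
>
> 1. Draw $O((d+\log(T/\delta))/\gamma^2)$ examples from $D_t$.
> 2. Choose an $n$-tuple $z_t$ of them that matches their empirical risks within $\gamma/2$ on all of $\mathcal H$.
> 3. Pass $z_t$ to the algorithm of Theorem 3.2(a), which updates $R$. Discard the sample.
> 4. Output $f\in\arg\min_{h\in\mathcal H}\max_{z\in R}L_z(h)$ and $U=C\max_{z\in R}L_z(f)+\gamma$.

**Theorem 3.3.** *Let $K=K(\mathcal H,C)$.*

*(a) For every $\varepsilon>0$ and every integer $1\le k\le K$, Algorithm 1 is a $(C,\varepsilon)$-learner with $T^{1/k}(\log(T/\delta))^{O(1)}$ words. With probability $1-2\delta$, its guarantee holds after every task.*

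*(b) If $K<\infty$, there is $\varepsilon_0>0$ such that every $(C,\varepsilon)$-learner with $\varepsilon<\varepsilon_0$ needs $\Omega(T^{1/K}/\log T)$ words.*

The constants may depend on $\mathcal H$, $C$, $\varepsilon$ and $k$. The proof is in Appendix D. The optimal learner is a sample compression scheme: both the predictor and the certificate are reconstructed from the buffer. Storing anything else, or predicting outside $\mathcal H$, cannot improve the exponent.

## 4 STUDY OF THE EXPONENT

### 4.1 Which classes can be certified

**Theorem 4.1.** *(a) If $s=\infty$, then $K(\mathcal H,C)=1$ for every $C$, and Theorem 3.3(b) holds with $\varepsilon_0=1$.*

*(b) If $1\le s<\infty$, there is an $(s,\varepsilon)$-learner with $O(s^4/\varepsilon^2)$ words, for any $T$.*

Linear classifiers on two or more features have $s=\infty$, since each point of a circle can be cut off from the others. For a linear head on frozen features, then, any nontrivial guarantee of this kind needs nearly linear memory in the worst case. The dependence of CoP2L's certificate on old data cannot be removed in general.

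### 4.2 The price of a smaller buffer

**Theorem 4.2.** *If $s<\infty$, then $K(\mathcal H,C)\ge\lfloor\log_2C\rfloor+1$. If moreover $\mathcal Y=\{0,1\}$, then $K(\mathcal H,C)\ge\lfloor C\rfloor$.*

Both bounds are attained. Let $\mathcal H_p$ be the class of functions $h_\theta(a,x)=\mathbb 1[x\le\theta_a]$ on $[p]\times\mathbb R$, for $\theta\in\mathbb R^p$. It has one threshold for each of $p$ groups.

**Theorem 4.3.** *(a) $\mathcal H_p$ has finite star number, and $K(\mathcal H_p,C)=\lfloor C\rfloor$ for $1\le C<p$.*

*(b) For every $k\ge1$ there is a class $\mathcal G_k$ with four labels and finite star number such that $K(\mathcal G_k,C)=k$ for $2^{k-1}\le C<2^k$.*

This proves Table 1. In the worst case, the same memory is needed even if no certificate is requested.

**Theorem 4.4.** *For every $C\ge1$ there are $\varepsilon>0$ and a binary class of finite star number for which achieving $\max_iL_{D_i}(f)\le C\cdot\mathrm{opt}+\varepsilon$ with probability $2/3$ requires $\Omega(T^{1/\lfloor C\rfloor}/\log T)$ words. The same holds for a four-label class, with exponent $1/(\lfloor\log_2C\rfloor+1)$.*

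Theorems 4.1–4.4 are proved in Appendices E–H.

## 5 CONCLUSION

The memory needed for self-certified continual learning is governed by one integer, the depth at which eviction rules cease to exist. Replay is optimal up to logarithms whenever this depth is finite.

The results are information-theoretic: the constants can be very large, and we do not bound running time. The task order is worst-case, so randomly ordered tasks may be easier. We leave open the worst-case tradeoff for three labels, and the finer growth of memory when $K=\infty$.

## References

A. Atminas. Classes of graphs without star forests and related graphs. arXiv:1711.01483, 2017.

Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. *JCSS*, 2004.

J. L. Bentley, J. B. Saxe. Decomposable searching problems I. *Journal of Algorithms*, 1980.

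X. Chen, C. Papadimitriou, B. Peng. Memory bounds for continual learning. *FOCS*, 2022.

Y. Cherapanamjeri, S. Garg, N. Rajaraman, A. Sekhari, A. Shetty. The space complexity of learning-unlearning algorithms. arXiv:2506.13048, 2025.

K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *JACM*, 1995.

J. Comeau, M. Bazinet, P. Germain, C. Subakan. Sample compression for self-certified continual learning. arXiv:2503.10503, 2025.

S. Guha, A. Meyerson, N. Mishra, R. Motwani, L. O'Callaghan. Clustering data streams: theory and practice. *IEEE TKDE*, 2003.

S. Hanneke, L. Yang. Minimax analysis of active learning. *JMLR*, 2015.

J. Knoblauch, T. Diethe. Optimal continual learning, revisited. arXiv:2612.28835, 2026.

J. Knoblauch, H. Husain, T. Diethe. Optimal continual learning has perfect memory and is NP-hard. *ICML*, 2020.

N. Littlestone, M. Warmuth. Relating data compression and learnability. Technical report, 1986.

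D. Paccagnan, M. Campi, S. Garatti. The Pick-to-Learn algorithm. *NeurIPS*, 2023.

A. Sharma, S. Velusamy. Characterizing streaming decidability of CSPs via non-redundancy. arXiv:2604.21922, 2026.

M. Talagrand. Sharper bounds for Gaussian and empirical processes. *Annals of Probability*, 1994.

---

# Supplementary Materials

## A Table of symbols

| Symbol | Definition |
|---|---|
| $z$, $n$ | An item, and its number of entries |
| $R\vdash z$ | The set $R$ entails $z$ |
| $B$, $\Gamma$ | A note, and a context |
| $B\rhd_g^\Gamma z$ | The level-$g$ relation of a rule |
| $S\blacktriangleright_g^Wz$ | Its version for sets of items (Appendix B) |
| $s$, $d$ | The star number, and the VC dimension of the error sets |
| $K$ | The least depth at which no rule exists |

## B Proof of Theorem 3.2(a)

Fix a rule of depth $k$ and put $\lambda=1+\lceil\log_2((k+1)T/\delta)\rceil$.

For finite sets of items $S$ and $W$, write $S\blacktriangleright_g^Wz$ if for every level-$g$ context $\Gamma$ made from items of $W$, some note $B$ made from items of $S$ has $B\rhd_g^\Gamma z$. This is preserved when $S$ grows and, by (R2), when $g$ grows. Choose an integer $c_0$ such that for all $q\ge2$ and all $g\ge 1$, at most $q^{c_0}/m_g$ contexts can be made from $q$ given items.

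A *request* is a pair $(\nu,q)$, where $q\ge\lambda$ is an integer and $\nu$ is a finitely supported distribution on sets of at most $q$ items. Given requests $(\nu_\tau,q_\tau)_{\tau\le r}$, a *digest* $G$ is a family of sets of items $G[\tau]$. It *protects* $z$ at level $g$ if, for every $\tau$,
$$\Pr_{W\sim\nu_\tau}\big[G[\tau]\blacktriangleright_g^Wz\text{ fails}\big]\le1/q_\tau .$$

**Lemma B.1.** *For all $0\le g\le k$ and $r\ge1$ there is an integer $\beta=\beta(g,r)$ with the following property. Given $r$ requests and $N\ge1$, there is a one-pass routine $P_g$ that emits digests, and whose state determines a list of pending digests, such that:*

1. *Emitted and pending digests consist of items read so far, and $|G[\tau]|\le q_\tau^\beta$.*
2. *Each item triggers at most one emission, and after $t$ items at most $t/N^g$ digests have been emitted.*
3. *With $q=\max_\tau q_\tau$, there are at most $Nq^\beta$ pending digests. The state holds at most $Nq^\beta$ items and integers, not counting the requests.*
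4. *For each item of the stream, with probability at least $1-g2^{-\lambda}$, at all times after it is read it is protected at level $g$ by an emitted or pending digest.*

*Proof.* The routine $P_0$ emits $(\{z\},\dots,\{z\})$ for each item $z$ and has nothing pending. Property 4 follows from (R1).

Let $g\ge1$, $m=m_g$ and $\beta'=\beta(g-1,rm)$. Put
$$Q_\tau=24r\,q_\tau^{c_0+1},\qquad \Lambda_\tau=\lambda+\lceil\log_2(2rq_\tau)\rceil,$$
$$q_{\tau,1}=12m\,q_\tau Q_\tau^m,\qquad q_{\tau,j+1}=q_{\tau,j}+q_{\tau,j}^{\beta'},$$
$$b=N+N\max_\tau q_{\tau,m}^{\beta'},\qquad p^*=12\,b\max_\tau q_\tau Q_\tau .$$

The routine keeps a *pool*, which is an ordered list of digests indexed by the pairs $(\tau,j)\in[r]\times[m]$. For a subset $J$ of the pool, let $J[\tau]=\bigcup_{G\in J}\bigcup_jG[\tau,j]$.

It works in epochs. At the start of an epoch, let $\nu_{\tau,j}$ be the law of
$$W\cup G_1[\tau,1]\cup\dots\cup G_{j-1}[\tau,j-1], \tag{2}$$
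where $W\sim\nu_\tau$ and the $G_i$ are independent uniform members of the pool. If the pool is empty, let $\nu_{\tau,j}=\nu_\tau$. By Property 1 for $P_{g-1}$, the set (2) has at most $q_{\tau,j}$ items.

> **Algorithm 2: One epoch of $P_g$.**
>
> 1. Run a fresh copy of $P_{g-1}$ with the requests $(\nu_{\tau,j},q_{\tau,j})$ until it has emitted $N$ digests.
> 2. Append its emitted and pending digests, at most $b$ in all, to the pool.
> 3. If the pool has fewer than $p^*$ members, end the epoch.
> 4. For each $\tau$, draw $\Lambda_\tau$ independent uniform $Q_\tau$-subsets $J$ of the pool, and let $S_\tau$ be the union of their sets $J[\tau]$. Emit $(S_\tau)_\tau$.
> 5. Remove all evictable members, defined in Step 2 below, from the pool.

The pending digests of $P_g$ are the families $(G[\tau,1])_\tau$, where $G$ is in the pool or is an emitted or pending digest of the current copy.

*Step 1: most members of a subset are redundant.* Fix $\tau$, a set $W$ of at most $q_\tau$ items, a subset $I$ of the pool, and $G\in I$. Call an item $z$ *eligible* for $G$ if, for all $j\le m$ and all $G_1<\dots<G_{j-1}<G$ in $I$, the relation $G[\tau,j]\blacktriangleright_{g-1}^{W'}z$ holds with $W'$ equal to the set (2). Call $G$ *redundant* in $I$ if every eligible $z$ satisfies $(I\setminus\{G\})[\tau]\blacktriangleright_g^Wz$.

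Fewer than $q_\tau^{c_0}$ members of $I$ are non-redundant. Otherwise, by pigeonhole, there are members $G_1<\dots<G_m$, items $z_j$ eligible for $G_j$, and one level-$g$ context $\Gamma$ made from $W$, such that no note $B$ made from $(I\setminus\{G_j\})[\tau]$ has $B\rhd_g^\Gamma z_j$. Using eligibility, choose in turn notes $B_j$ made from $G_j[\tau,j]$ with $B_j\rhd_{g-1}^{(\Gamma,B_1,\dots,B_{j-1})}z_j$. Then (R3) gives a contradiction.

*Step 2: half of the pool is evictable.* Let the pool have $p\ge p^*$ members. Let $\rho_\tau(G)$ be the probability that $G$ is non-redundant in $J\cup\{G\}$, where $W\sim\nu_\tau$ and $J$ is a uniform $Q_\tau$-subset of the other members. Call $G$ *evictable* if $\rho_\tau(G)\le1/(12q_\tau)$ for all $\tau$. This is determined by the pool and the requests.

By Step 1, the average of $\rho_\tau$ over the pool is at most $q_\tau^{c_0}/(Q_\tau+1)<1/(24rq_\tau)$. By Markov's inequality and a union bound over $\tau$, at least half of the members are evictable. So every epoch starts with fewer than $p^*$ members, and the pool never exceeds $2p^*$.

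*Step 3: the emitted digest takes over.* Let $G$ be evictable, and suppose it protects $z$ at level $g-1$ for the requests of the epoch that produced it. Fix $\tau$. Draw $W\sim\nu_\tau$ and, independently, a uniform $Q_\tau$-subset $J$ of the pool. The relation $J[\tau]\blacktriangleright_g^Wz$ can fail only in one of three ways.

- $J$ contains a digest from the epoch of $G$. This has probability at most $Q_\tau b/p\le1/(12q_\tau)$.
- $G\notin J$, and $G$ is non-redundant in $J\cup\{G\}$. This has probability at most $1/(12q_\tau)$.
- $J$ contains no digest from the epoch of $G$, and $z$ is not eligible for $G$ in $J\cup\{G\}$.

In the third case, eligibility is violated by some $G_1<\dots<G_{j-1}$ in $J$. These digests were all in the pool when the epoch of $G$ began, and that pool had fewer than $p$ members. Since $G$ protects $z$, the expected number of violating tuples in that pool is at most $p^{j-1}/q_{\tau,j}$. Each lies in $J$ with probability at most $(Q_\tau/p)^{j-1}$. Summing over $j$, the third case has probability at most $mQ_\tau^m/q_{\tau,1}=1/(12q_\tau)$.

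The total is at most $1/(4q_\tau)$. Hence, outside a set of $W$ of $\nu_\tau$-mass $1/(2q_\tau)$, a random $J$ fails with probability at most $1/2$. Among the remaining $W$, those for which all $\Lambda_\tau$ subsets fail have expected mass at most $2^{-\Lambda_\tau}$. This mass exceeds $1/(2q_\tau)$ with probability at most $2q_\tau2^{-\Lambda_\tau}\le2^{-\lambda}/r$. So the emitted digest protects $z$ at level $g$ with probability at least $1-2^{-\lambda}$.

*Step 4: the four properties.* The numbers $Q_\tau$, $\Lambda_\tau$ and $q_{\tau,j}$ are at most a constant power of $q_\tau$, and $p^*\le Nq^{O(1)}$. The inner requests need no storage, since they are determined by the outer requests and by the pool, which is fixed while the copy runs. This gives Properties 1 and 3. An epoch reads at least $N\cdot N^{g-1}$ items and emits at most once, which gives Property 2.

For Property 4, note that $\nu_{\tau,1}=\nu_\tau$ and $q_{\tau,1}\ge q_\tau$. So if $G$ protects $z$ at level $g-1$, then $(G[\tau,1])_\tau$ protects it at level $g$. By induction, except with probability $(g-1)2^{-\lambda}$, the item $z$ is protected in this way throughout its epoch, and afterwards by a member of the pool. That member is evicted at most once, and then Step 3 applies. ∎

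To prove Theorem 3.2(a), run $P_k$ with $N=\lceil T^{1/(k+1)}\rceil$ and the single request $(\nu,\lambda)$, where $\nu$ is the point mass at $\emptyset$. Store the emitted digests, of which there are at most $T/N^k\le N$. Let $R$ be the union of the emitted and pending digests. The memory is $N\lambda^{O(1)}$ words.

Except with probability $kT2^{-\lambda}\le\delta$, every item $z$ read is always protected by one of these digests. Since $\nu$ is a point mass and $1/\lambda<1$, this gives $R\blacktriangleright_k^\emptyset z$. By (R4), $R\vdash z$. ∎

## C Proof of Theorem 3.2(b)

Fix an algorithm with $M$ words and an integer $m\ge3$ with $(k+1)m^k\le T$. Put
$$\Delta=\ln(T+1)+M\ln((n+1)T+2),\qquad\eta=\sqrt{2\Delta/m}.$$
For streams drawn from a fixed set of at most $T$ items, the counter and the words take at most $e^\Delta$ values.

An item is a *tree* of height $0$. A list of $m-1$ trees of height less than $g$ is a tree of height at most $g$. Trees of height at most $k$ are encoded as notes, with bits as brackets.

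Each tree $B$ defines a random stream $\mathsf{str}(B)$. Let $\mathsf{str}^\circ(B)$ equal $\mathsf{str}(B)$ with probability $1/2$ and be empty otherwise. The stream of an item is the item itself. The stream of a list concatenates independent streams $\mathsf{str}^\circ$ of its members. Define $\mathsf{str}(\Gamma)$ for a context in the same way, skipping notes that do not encode trees of height less than $k$.

Take $m_1=\dots=m_k=m$. Declare $B\rhd_g^\Gamma z$ if $B$ is a tree of height at most $g$ and there is a finitely supported random stream $Y$ with two properties:

- $Y$ has length at most $m^g$ and always contains $z$.
- The states after $\mathsf{str}(\Gamma)\,\mathsf{str}(B)$ and after $\mathsf{str}(\Gamma)\,Y$ are at total variation distance at most $g\eta$.

Concatenated streams are always independent. All these streams have length at most $(k+1)m^k$.

**Lemma C.1.** *These relations satisfy (R1)–(R3).*

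*Proof.* (R1) and (R2) are immediate. For (R3), let $\Sigma$ be the state after $\mathsf{str}(\Gamma)\,\mathsf{str}^\circ(B_1)\cdots\mathsf{str}^\circ(B_m)$. Let $\xi_j$ be the fair bit that decides whether $B_j$ is kept. These bits are independent of each other and of the algorithm's random string, so
$$\sum_jI(\Sigma;\xi_j)\le I(\Sigma;\xi_1,\dots,\xi_m)\le\Delta .$$
Choose $j$ with $I(\Sigma;\xi_j)\le\Delta/m$. By Pinsker's inequality, the laws of $\Sigma$ given $\xi_j=0$ and given $\xi_j=1$ are within $\eta$.

Let $B=(B_i)_{i\ne j}$. Given $\xi_j=0$, the stream is distributed as $\mathsf{str}(\Gamma)\,\mathsf{str}(B)$. Given $\xi_j=1$, replace $\mathsf{str}(B_j)$ by the stream $Y_j$ that witnesses the hypothesis on $z_j$. This moves the law of the state at that point by at most $(g-1)\eta$, and reading the later blocks cannot increase the distance. Hence
$$Y=\mathsf{str}^\circ(B_1)\cdots\mathsf{str}^\circ(B_{j-1})\;Y_j\;\mathsf{str}^\circ(B_{j+1})\cdots\mathsf{str}^\circ(B_m)$$
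witnesses $B\rhd_g^\Gamma z_j$. ∎

Take $m=\lfloor(T/(k+1))^{1/k}\rfloor$. If $M\le c_1T^{1/k}/\log T$, with $c_1$ small and $T$ large, then $k\eta<1/3$. There is no rule of depth $k$, so (R4) fails. Thus $B\rhd_k^\emptyset z$ for some tree $B$ whose set of items $R$ does not entail $z$. The streams $\mathsf{str}(B)$ and $Y$ are as required. ∎

## D Proof of Theorem 3.3

**(a)** The tuple in Step 2 of Algorithm 1 exists, by uniform convergence applied to the empirical distribution. With probability $1-\delta$,
$$|L_{z_t}(h)-L_{D_t}(h)|\le\gamma\quad\text{for all }t\text{ and all }h\in\mathcal H. \tag{3}$$
Since $k-1<K$, there is a rule of depth $k-1$ for this $n$. Theorem 3.2(a) gives the memory bound. With probability $1-\delta$ it also ensures that $R$ always entails every past $z_i$. Then
$$L_{D_i}(f)\le L_{z_i}(f)+\gamma\le U .$$
Since $R$ consists of past items, (3) gives $\max_{z\in R}L_z(f)\le\mathrm{opt}+\gamma$. Thus $U\le C\cdot\mathrm{opt}+(C+1)\gamma=C\cdot\mathrm{opt}+\varepsilon$.

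**(b)** Choose $n$ for which there is no rule of depth $K$. Let $\varepsilon_0$ be the least positive value of $(i-Cj)/n$ over $i,j\in\{0,\dots,n\}$.

A learner given items as tasks is a one-pass algorithm. Suppose it has at most $c_1T^{1/K}/\log T$ words, with $c_1$ small. Take $R$, $z$ and the two streams from Theorem 3.2(b), with length at most $T-n$. Since $R\nvdash z$, some $h\in\mathcal H$ has
$$L_z(h)\ge C\max_{z'\in R}L_{z'}(h)+\varepsilon_0 .$$
Append $n$ tasks to both streams: the point masses at $(x,h(x))$, for the inputs $x$ of $z$.

On the stream drawn from $R$, we have $\mathrm{opt}\le\max_{z'\in R}L_{z'}(h)$. So $U<L_z(h)$ with probability at least $2/3$.

On the stream containing $z$, either $f$ has risk $1$ on an appended task, or $L_z(f)=L_z(h)$. So $U\ge L_z(h)$ with probability at least $2/3$.

The two outputs are therefore at total variation distance at least $1/3$, a contradiction. ∎

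## E Proof of Theorem 4.1

**(a)** Take $n=1$. A rule of depth $1$ would make one of any $m_1$ examples entailed by the others. This fails for a star of size $m_1$. For $n=1$, Appendix D gives $\varepsilon_0=1$.

**(b)** Form the items $z_t$ as in Algorithm 1, with $C=s$, so that $n=O(s^3/\varepsilon^2)$. For $0\le j\le n$, let $V_{t,j}$ be the set of hypotheses with at most $j$ errors on $z_t$. Call a position of $z_t$ *$j$-safe* if no member of $V_{t,j}$ errs there.

Cover the other positions by the error sets of a minimal subfamily of $V_{t,j}$. Each member of the subfamily errs at a position where the others do not, so they form a star. Hence at most $sj$ positions are not $j$-safe.

Keep a buffer $R_j$ for each $j$. At each task, add the $j$-safe examples to it. Then pass to a minimal subset with the same set of consistent hypotheses. A minimal subset consists of the examples of a star, so $|R_j|\le s$. The memory is $O(sn)$.

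Let $j(h)$ be the least $j$ such that $h$ is consistent with $R_j$. Then $h$ makes at most $s\,j(h)$ errors on every past item. Also, $j(h)$ is at most its largest number of errors on a past item. Output a minimizer $f$ of $j(\cdot)$ and $U=s\,j(f)/n+\gamma$. By (3), $U$ is valid and $U\le s\cdot\mathrm{opt}+(s+1)\gamma$. ∎

## F Proof of Theorem 4.2

Fix $n$.

### F.1 Arbitrary labels

We give a rule of depth $k$ whenever $C\ge2^k$.

For $m$ large in terms of $n$ and $s$, there are no items $z_1,\dots,z_m$ and hypotheses $h_1,\dots,h_m$ with $L_{z_j}(h_j)>2L_{z_i}(h_j)$ for all $i\ne j$. Suppose there were. By pigeonhole, pass to many indices for which $h_j$ errs on $z_j$ at the same set $E$ of positions. For each pair $i,j$, the hypothesis $h_i$ errs at fewer than $|E|/2$ positions of $z_j$, and conversely. So both are correct at some position $a\in E$. Color the pair by $a$. Ramsey's theorem gives a monochromatic set of size $s+1$, which yields a star of that size.

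Take all $m_g=m$. Ignoring contexts, declare $B\rhd_g^\Gamma z$ if $B$ has at most $m^g$ symbols and $L_z\le2^g\max_{z'\in B}L_{z'}$ on $\mathcal H$. Properties (R1), (R2) and (R4) are immediate.

For (R3), there is a $j$ such that every item of $B_j$ has risk, on all of $\mathcal H$, at most twice the maximum over the items of the other notes. Otherwise, picking one violating item from each note contradicts the previous paragraph. Let $B$ be the concatenation of the other notes.

### F.2 Binary labels

We give a rule of depth $k$ whenever $C\ge k+1$. We use the following result.

**Theorem F.1** (Atminas, 2017, Theorem 2.1). *For every $p$ there is $u$ with the following property. Suppose a finite bipartite graph contains neither a matching with $p$ edges nor its bipartite complement as an induced subgraph. Then each side can be split into at most $u$ parts so that no two opposite parts contain an induced matching with two edges.*

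By compactness, this also holds for infinite graphs. Join $h\in\mathcal H$ to $e\in\mathcal Z$ when $h$ errs on $e$. An induced matching is a star. Flipping labels turns the complement of a matching into a star too. So we obtain parts $\mathcal H^1,\dots,\mathcal H^u$ and $\mathcal Z^1,\dots,\mathcal Z^u$ such that, for each $b$, the sets $\{h\in\mathcal H^b:h\text{ errs on }e\}$ are nested as $e$ ranges over one part of $\mathcal Z$.

Let $\le_b$ be the total preorder on $\mathcal Z$ that compares first the index of the part, and then these sets by inclusion. For a *coordinate* $\kappa=(b,a)\in[u]\times[n]$, write $z\le_\kappa z'$ if the $a$-th entries compare in this way under $\le_b$. For a note $B$, put
$$\mathrm{up}(B,z)=\{\kappa:\ z\le_\kappa z'\text{ for some item }z'\text{ of }B\}.$$
The *type* of $z$ over $\Gamma$ consists of the part indices of its entries and the sets $\mathrm{up}(A,z)$ for the notes $A$ of $\Gamma$.

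Declare $B\rhd_g^\Gamma z$ if $B$ consists of at most $g+1$ items, all of the same type over $\Gamma$ as $z$, and $\mathrm{up}(B,z)$ contains every coordinate. Properties (R1) and (R2) are immediate.

For (R4), suppose $h\in\mathcal H^b$ errs on the $a$-th entry of $z$. Some item of $B$ is at least $z$ in coordinate $(b,a)$ and has its $a$-th entry in the same part, so $h$ errs on that entry. Thus
$$L_z(h)\le\sum_{z'\in B}L_{z'}(h)\le(k+1)\max_{z'\in B}L_{z'}(h).$$

For (R3), the number of types over a level-$g$ context is bounded in terms of $u$, $n$ and $m_{g+1},\dots,m_k$. Choose $m_k,\dots,m_1$ in this order, each large enough. Pigeonhole and Ramsey's theorem then give $i<j<l$ such that $z_i,z_j,z_l$ have the same type over $\Gamma$ and
$$\mathrm{up}(B_i,z_j)=\mathrm{up}(B_j,z_l)=:E .$$
Let $B$ consist of $B_i$ and one item $z'$ of $B_l$. It has at most $g+1$ items, all of the same type over $\Gamma$ as $z_j$.

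The coordinates in $E$ lie in $\mathrm{up}(B_i,z_j)$. Let $\kappa\notin E$. The context of $B_l$ contains $B_j$, so $\mathrm{up}(B_j,z')=\mathrm{up}(B_j,z_l)=E$. Hence $z'$ exceeds every item of $B_j$ in coordinate $\kappa$, and one of those items is at least $z_j$ there. So $\kappa\in\mathrm{up}(B,z_j)$, which proves $B\rhd_g^\Gamma z_j$. ∎

## G Proof of Theorem 4.3

Consider the ordered tree of height $k$ whose nodes at height $g$ have $m_g$ children. A *marking* $\pi$ selects one child index $\pi(u)$ at every internal node $u$. Following the marks from the root leads to the *marked leaf*. A leaf is *live* if its path from the root uses no marked edge. Both notions apply to subtrees as well.

An assignment of items to leaves is *online* if the item at each leaf depends only on the marks of nodes whose subtrees lie entirely to its left.

**Lemma G.1.** *Given relations satisfying (R1)–(R3) and an online assignment, there is a marking for which $B\rhd_k^\emptyset z$, where $z$ is the item at the marked leaf and $B$ uses only items at live leaves.*

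*Proof.* Traverse the tree from left to right. At each node $u$ of height $g$ we produce a note $B_u$, made from live leaves of its subtree, with $B_u\rhd_g^\Gamma z_u$. Here $z_u$ is the item at the marked leaf of that subtree, and $\Gamma$ lists, from left to right, the notes of the left siblings of $u$ and of its ancestors.

At a leaf, the item is already determined, and we use (R1). At an internal node, apply (R3) to its children and mark the index $j$ that it returns. ∎

By (R4), there is no rule of depth $k$ if, for all arities, some online assignment ensures that the live items never entail the marked one. We construct such assignments. The matching lower bounds on $K$ come from Theorem 4.2.

### G.1 Thresholds

Examples with the same group and label have nested sets of erring hypotheses, so $\mathcal H_p$ has star number at most $2p$. Let $k=\lfloor C\rfloor<p$.

*Claim.* The leaves of a subtree of height $g$ can be placed online in any open box of $\mathbb R^{g+1}$ so that every live leaf is at most the marked leaf in at most one coordinate.

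For $g=0$ there is only one coordinate. For $g\ge1$, let the last coordinate strictly decrease from left to right. In the first $g$ coordinates, place the children inductively in nested boxes $Q_1\supset Q_2\supset\cdots$, where $Q_1$ is the projection of the given box. Once child $i$ is complete, with its marked leaf at $v_i\in Q_i$, put
$$Q_{i+1}=\prod_{a\le g}(v_{i,a},\,v_{i,a}+\rho).$$
Choose $\rho$ so small that $Q_{i+1}\subset Q_i$ and no side of $Q_{i+1}$ contains the corresponding coordinate of a leaf of child $i$.

Let $i$ be the marked child. A live leaf of a later child exceeds $v_i$ in all of the first $g$ coordinates. A live leaf of an earlier child $i'$ exceeds the marked leaf in the last coordinate. Since $v_i\in Q_{i'+1}$, in each other coordinate it is at most $v_i$ exactly when it is at most $v_{i'}$. By induction this happens at most once. This proves the claim.

To a leaf at $x\in\mathbb R^{k+1}$, assign the item with entries $((a,x_a),0)$ for $a\le k+1$. Let the first $k+1$ thresholds be the coordinates of the marked leaf. This hypothesis errs on all $k+1$ entries of the marked item, and on at most one entry of each live item. As $C<k+1$, there is no rule of depth $k$.

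### G.2 Four labels

The *word* of a marking $\pi$ starts with an integer encoding the arities $(m_1,\dots,m_k)$. It then lists the values $\pi(u)$ in post-order. The internal nodes lying entirely to the left of a given leaf form an initial segment of this order.

An input $x$ consists of arities, a leaf $\ell$, a sign vector $\sigma\in\{\pm1\}^k$, and a word $w$ that gives the arities and marks for the internal nodes to the left of $\ell$. Let $u_1,\dots,u_k$ be the proper ancestors of $\ell$, starting at the root. Let $\ell_j$ be the index of the child of $u_j$ that leads to $\ell$. The class $\mathcal G_k$ has one hypothesis $h_\pi$ for each choice of arities and marking.

- If $w$ is not a prefix of the word of $\pi$, then $h_\pi(x)$ is $2$ or $3$, according as that word is lexicographically smaller or larger than $w$.
- Otherwise $h_\pi(x)=1$ if all the conditions below hold, and $h_\pi(x)=0$ if one fails:
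$$\sigma_j\,(\ell_j-\pi(u_j))\ge0,\qquad j=1,\dots,k. \tag{4}$$

Assign to each leaf the item with $2^k$ entries, one for each $\sigma$, all with label $0$ and with the actual marks as $w$. This assignment is online. The hypothesis $h_\pi$ errs on all entries at the marked leaf, and on exactly one entry at each live leaf. So there is no rule of depth $k$ when $C<2^k$.

It remains to bound the star number. Examples with label $2$ have nested sets of correct hypotheses, so a star contains at most one of them. The same holds for label $3$.

Consider a star $(x_i,y),h_{\pi_i}$, $i\le N$, with $N\ge3$, one label $y\in\{0,1\}$ and one sign vector $\sigma$. Any two of the words $w_i$ are prefixes of the word of a third marking. So they share their arities and are nested. Let $\ell^N$ be the rightmost of the leaves $\ell^i$, with proper ancestors $u_1,\dots,u_k$. The markings $\pi_i$ with $i<N$ all extend $w_N$. They therefore extend every $w_{i'}$ and agree at all nodes to the left of $\ell^N$.

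For each $i<N$, record the largest $j$ such that $u_j$ is an ancestor of $\ell^i$. Record also which of the $k$ conditions (4) for $x_N$ are satisfied by $\pi_i$. Suppose $i\ne i'$ have the same record, with index $j$.

Then $\pi_i$ and $\pi_{i'}$ agree on the conditions for $x_i$ with index less than $j$, as these are also conditions for $x_N$. They agree on those with index greater than $j$, as these concern nodes to the left of $\ell^N$. Their predictions at $x_i$ differ, so they disagree on condition $j$. For $y=0$ this gives $\sigma_j\pi_i(u_j)<\sigma_j\pi_{i'}(u_j)$, and for $y=1$ it gives the reverse. Exchanging $i$ and $i'$ gives the opposite inequality, a contradiction.

Thus $N\le k2^k+1$, and $\mathcal G_k$ has star number at most $2+2^{k+1}(k2^k+1)$. ∎

## H Proof of Theorem 4.4

In the binary case, let $k=\lfloor C\rfloor$, $n=k+1$ and $\mathcal H=\mathcal H_{k+1}$. In the four-label case, let $k=\lfloor\log_2C\rfloor+1$, $n=2^k$ and $\mathcal H=\mathcal G_k$. In both cases $C<n$. Put $r=6n^2$ and fix $0<\varepsilon<(n-C)/r$.

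Take $r$ disjoint copies of $\mathcal X$ and one extra input $\bot$. The new class consists of the functions that vanish at $\bot$ and, on each copy, are either zero or a member of $\mathcal H$. Its star number is finite. We use the items of Appendix G in each copy, padded to length $r$ with the example $(\bot,0)$.

Suppose a learner has at most $c_1T^{1/k}/\log T$ words, with $c_1$ small. Choose $m=\Theta(T^{1/k})$ with $(k+r+1)m^k<T$. Define $\eta$ as in Appendix C, for items of length $r$, so that $k\eta<1/3$.

For $i=1,\dots,r$ in turn, apply Lemmas C.1 and G.1 to the items of copy $i$ with all labels $0$. In doing so, start the learner after the random prefix $\mathsf{str}^\circ(B^1)\cdots\mathsf{str}^\circ(B^{i-1})$, where $B^1,\dots,B^{i-1}$ are the trees already obtained. The proof of Lemma C.1 is unaffected by this independent prefix. We obtain:

- a tree $B^i$ of live items, and a marked item $z^i$;
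- a hypothesis $h^i\in\mathcal H$ that errs on the $n$ non-padding entries of $z^i$, and on at most one entry of each live item;
- a random stream $Y^i$ of items from copy $i$, with all labels $0$, that contains $z^i$.

After the prefix, $Y^i$ and $\mathsf{str}(B^i)$ lead to states at distance less than $1/3$.

Let $F$ be uniform on the $rn$ examples $(x,h^i(x))$, where $x$ is a non-padding input of $z^i$ and $i\le r$. The *base stream* is $\mathsf{str}^\circ(B^1)\cdots\mathsf{str}^\circ(B^r)\,F$. *Stream $i$* is obtained by replacing $\mathsf{str}^\circ(B^i)$ with $Y^i$.

On stream $i$, the function that is zero on copy $i$ and equals $h^{i'}$ on every other copy $i'$ shows that $\mathrm{opt}\le1/r$. So with probability at least $2/3$, the output $f$ has risk less than $n/r$ on every task.

Let $\phi_i$ count the non-padding inputs of $z^i$ at which $f\ne h^i$. Risk less than $n/r$ on $z^i$ forces $\phi_i\ge1$. Risk less than $n/r$ on $F$ forces $\sum_j\phi_j<n^2$. Let $E_i$ be the event that both inequalities hold.

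The event $E_i$ has probability at least $2/3$ on stream $i$. It therefore has probability more than $1/3$ on the base stream given that $B^i$ is kept, and more than $1/6$ unconditionally. On the base stream, the expected number of events $E_i$ that occur thus exceeds $r/6=n^2$. But fewer than $n^2$ of them can occur at once, a contradiction. ∎
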